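\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\qea}{q_{\mathrm{EA}}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Replica symmetry breaking and Lee-Yang zeros of spin glasses in a Gaussian random field.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary Ising spin glass with gauge invariant interactions, such as the Edwards-Anderson model in any dimension, in a Gaussian random field of mean $h$ and any positive variance. We show that if the overlap has non-vanishing thermal fluctuations, and the free energy has bounded second difference quotients at $h$, then the expected number of Lee-Yang zeros within a small distance $r$ of $h$ is of order $Nr^2$. At $h=0$ we find the density exactly. If the free energies of one and two replicas have non-random limits, and the first limit is differentiable in the strength of the field, then the zeros near the origin are asymptotically uniform with density $N(\qea-\bar q)/2\pi$, where $\qea$ is the Edwards-Anderson parameter and $\bar q$ is the mean overlap. We verify the hypothesis on the overlap for diluted spin glasses of large degree in an open set of parameters.
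\end{abstract}
\vspace{0.3cm}
Key words: Edwards-Anderson model, Lee-Yang zeros, replica symmetry breaking, chaos.

\section{Introduction and main results.}

Let $H_N$ be a random Hamiltonian on $\Sigma_N=\{-1,+1\}^N$ with integrable values, in which the inverse temperature is included. We call it \emph{gauge invariant} if, for every fixed $\eps\in\Sigma_N$, the process $H_N(\eps_1\sigma_1,\ldots,\eps_N\sigma_N)$ has the same distribution as $H_N(\sigma)$. Any sum $\sum_A J_A\prod_{i\in A}\sigma_i$ with independent symmetric coefficients has this property. This covers the Edwards-Anderson model on any graph, with Gaussian or $\pm J$ couplings, as well as diluted and mixed $p$-spin models. Given $s>0$ and i.i.d.\ standard Gaussian $(g_i)$ independent of $H_N$, let
\begin{equation}
Z_N(z)=\sum_{\sigma\in\Sigma_N}\exp\Bigl(H_N(\sigma)+\sum_{i\leq N}(z+sg_i)\sigma_i\Bigr),\qquad z\in\Comp .
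\label{Z}
\end{equation}
For real $z=h$ we denote by $G_h$ the Gibbs measure, by $\la\cdot\ra_h$ the average over independent replicas from $G_h$, by $R=\sigma\cdot\sigma'/N$ the overlap of two replicas, and by $F_N(h)=N^{-1}\E\log Z_N(h)$ the free energy. The zeros $(z_j)$ of $Z_N$, repeated according to multiplicity, are the Lee-Yang zeros \cite{YL}. We count them by
\begin{equation}
n_N(h,r)=\E\,\#\{j:|z_j-h|<r\},\qquad
J_N(h,r)=\E\sum_j\log^+\frac{r}{|z_j-h|}.
\end{equation}
Replica symmetry breaking will mean that, for some $v>0$ independent of $N$,
\begin{equation}
\E\bigl\la (R-\la R\ra_h)^2\bigr\ra_h\geq v .
\label{RSB}
\end{equation}

Physicists expect the zeros of a spin glass to fill a two-dimensional region which meets the real axis along the whole spin glass phase. This picture comes from numerical studies of small lattices \cite{ON} and from cavity computations on the Bethe lattice \cite{MMNOS}. Obuchi and Takahashi \cite{OT} proposed, on the basis of replica computations, that a positive density of zeros at the real axis is a consequence of chaos. The density is the relevant quantity, because rare regions are expected to bring some zeros close to the axis also outside of the spin glass phase.

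The zeros in complex temperature are understood rigorously in random energy models \cite{Der,KK} and in the spherical Sherrington-Kirkpatrick model \cite{SSK}, and the high temperature phase of mean field models is studied in \cite{BHLLR,Static}. On general graphs, absence of zeros in a region that reaches a trivial value of the parameter is known to imply decay of correlations \cite{Gam,Reg}. We do not know of an earlier rigorous result that relates the local density of zeros to the overlap in a short range or diluted spin glass.

The difficulty is that for complex $z$ the contributions of different states to (\ref{Z}) may cancel. Our starting point is the observation of Panchenko \cite{Pdel} that deleting half of the states is a limiting case of reweighting them at random, and that a measure satisfying the Ghirlanda-Guerra identities \cite{GG} is invariant under both operations. In (\ref{Z}), each $g_i$ reweights the two halves $\{\sigma_i=\pm1\}$ of the configuration space. We show that, as a result, deleting one half typically increases $|Z_N(z)|$ by at most a constant factor, and that this can be repeated. Unlike the invariance, this inequality holds at finite $N$ and for complex weights. It leads to the following.

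\begin{theorem}\label{Th1}
Given $h\in\Reals$, $s>0$ and $v>0$, there exist $c,K,r_0>0$ that depend only on these three numbers such that, for any $N$ and any gauge invariant $H_N$ satisfying (\ref{RSB}),
\begin{equation}
J_N(h,r)\geq cNr^2\quad\mbox{ for }\quad KN^{-1/4}\leq r\leq r_0 .
\label{main1}
\end{equation}
Suppose that (\ref{RSB}) holds for all large $N$ and that, for some $B$ and all small $t$,
\begin{equation}
\limsup_{N\to\infty}\bigl(F_N(h+t)+F_N(h-t)-2F_N(h)\bigr)\leq Bt^2 .
\label{reg}
\end{equation}
Then there exist $c',C'>0$ such that, for all small $r>0$,
\begin{equation}
c'r^2\leq\liminf_{N\to\infty}\frac{n_N(h,r)}{N}\leq\limsup_{N\to\infty}\frac{n_N(h,r)}{N}\leq C'r^2 .
\label{main2}
\end{equation}
\end{theorem}

If $F_N$ converges then, by convexity, (\ref{reg}) holds for almost every $h$. We will see that it always holds at $h=0$.

At $h=0$ the density can be computed. Suppose that the limits in probability
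\begin{equation}
F(s)=\lim_{N\to\infty}\frac1N\log Z_N(0),\qquad
P(\lambda)=\lim_{N\to\infty}\frac1N\log\la\exp\lambda NR\ra_0
\label{limits}
\end{equation}
exist and are not random, the first for all values of the strength of the field near $s$ and the second for $\lambda\geq0$. Both are convex. If $F$ is differentiable at $s$, let
\begin{equation}
\bar q=1-\frac{F'(s)}{s},\qquad \qea=P'(0+).
\end{equation}
By Gaussian integration by parts, $\bar q=\lim\E\la R\ra_0$. The number $\qea$ is the Edwards-Anderson parameter, defined through weakly coupled replicas as in \cite{vEG}.

\begin{theorem}\label{Th2}
Suppose that $H_N$ is gauge invariant, the limits (\ref{limits}) exist and $F$ is differentiable at $s>0$. Then, for any continuous $f:\Comp\to\Reals$ with compact support and any $a>0$,
\begin{equation}
\lim_{r\to0}\limsup_{N\to\infty}\Prob\Bigl(\Bigl|\frac{1}{Nr^2}\sum_j f\Bigl(\frac{z_j}{r}\Bigr)-\frac{\qea-\bar q}{2\pi}\int_{\Comp} f\Bigr|>a\Bigr)=0,
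\label{main3}
\end{equation}
where the integral is with respect to area.
\end{theorem}

For the Edwards-Anderson model on cubes in $\mathbb{Z}^d$ with i.i.d.\ symmetric integrable couplings, the limits (\ref{limits}) exist by the usual subadditivity argument. Theorem \ref{Th2} therefore applies to this model in every dimension, at every temperature, for all but countably many $s$.

Finally, we check (\ref{RSB}) in a sparse model. The Viana-Bray Hamiltonian of degree $d$ is
\begin{equation}
H_N(\sigma)=\frac{\beta}{\sqrt d}\sum_{k\leq\pi(dN/2)}J_k\sigma_{i_k}\sigma_{j_k},
\label{VB}
\end{equation}
where $\pi(dN/2)$ is Poisson with mean $dN/2$, the $J_k$ are symmetric signs, the indices are uniform, and all these variables are independent.

\begin{theorem}\label{Th3}
For every $\beta>1$ there is an open set $O$ of pairs $(h,s)$ with $s>0$, which meets the line $h=0$, with the following property. If $(h,s)\in O$ and $d\geq d_0(\beta,h,s)$, then the model (\ref{VB}) satisfies (\ref{RSB}) for some $v>0$ and all large $N$. In particular, (\ref{main2}) holds at the points of $O$ with $h=0$.
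\end{theorem}

\emph{Remark 1.} Since $R\leq\qea+o(1)$ with high probability,
$$
\limsup_{N\to\infty}\E\la(R-\bar q)^2\ra_0\leq 2(\qea-\bar q).
$$
Moreover, $\qea=\bar q$ if and only if, for each $a>0$, the event $R\geq\bar q+a$ has exponentially small Gibbs probability with probability tending to one. So, under the assumptions of Theorem \ref{Th2}, the density at the origin vanishes exactly when the model is replica symmetric in this strong sense. In the language of \cite{MPV}, $1-\bar q$ and $1-\qea$ are the field cooled and zero field cooled susceptibilities. The classical formula of Lee and Yang expresses a linear density of zeros through the jump of the magnetization, and (\ref{main3}) expresses a planar density through the difference of the two susceptibilities.

\emph{Remark 2.} The strength $s$ can be arbitrarily small, but nothing is claimed for $s=0$. We do not prove a converse to Theorem \ref{Th1} for $h\neq0$. We also do not decide whether the Edwards-Anderson model breaks replica symmetry in a field. Theorem \ref{Th2} turns this question, in the sense of Remark 1, into an equivalent question about the zeros.

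\section{Deletion and change of gauge.}

We will write $Z$ for $Z_N$. For $S\subseteq\{1,\ldots,N\}$ and $\tau\in\{-1,+1\}^S$, let $Z^\tau(z)$ be the sum (\ref{Z}) after all configurations with $\sigma_S\neq\tau$ have been deleted. The next lemma is a Gaussian relative of Mahler's bound on the coefficients of a polynomial \cite{Mah}.

\begin{lemma}\label{Ldel} (Deletion inequality)
There exists $C=C(s)$ such that, for any $S$ and any $z\in\Comp$,
\begin{equation}
\E\max_\tau\Bigl|\frac{Z^\tau(z)}{Z(z)}\Bigr|^{1/2}\leq C^{|S|}.
\label{del}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Let $S=\{1,\ldots,n\}$. At the cost of a factor $2^n$, it is enough to consider a fixed $\tau$. Let $Y_k$ be the part of the sum (\ref{Z}) in which $\sigma_i=\tau_i$ for $i\leq k$. It is an analytic function of $(g_i)$ that does not vanish identically, so $Y_k\neq0$ almost surely. We have
$$
\frac{Z^\tau(z)}{Z(z)}=\prod_{k\leq n}\frac{Y_k}{Y_{k-1}}=\prod_{k\leq n}\frac{1}{1+B_k\exp(-2s\tau_kg_k)},
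$$
where $B_k\in\Comp$ does not depend on $g_1,\ldots,g_k$. We integrate in $g_1$, which appears only in the first factor, then in $g_2$, and so on. Each integration contributes at most
$$
\sup_{b\in\Reals}\E\,|1-\exp(b+2sg_1)|^{-1/2}.
$$
This is finite, because $g_1$ has a bounded density and $|1-e^x|^{-1/2}$ is integrable near zero and bounded away from zero.
\qed

Let $\eps$ be uniform on $\Sigma_N$ and independent of everything else, and let $\tilde H(\sigma)=H_N(\eps_1\sigma_1,\ldots,\eps_N\sigma_N)$. By gauge invariance, $\tilde H$ is independent of $(\eps,g)$. From now on we use the variables $\eps_i\sigma_i$ in place of $\sigma_i$. This affects neither the overlaps nor the maximum in (\ref{del}). Given a real $h$, we can then write
\begin{equation}
Z(h+z)=\ZZ(y+z\eps),\quad\mbox{where}\quad
\ZZ(x)=\sum_\sigma\exp\bigl(\tilde H(\sigma)+x\cdot\sigma\bigr),\quad y_i=\eps_i(h+sg_i).
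\label{gauge}
\end{equation}
The measure $G_h$ is a function of $(\tilde H,y)$, while the direction $\eps$ remains random given $(\tilde H,y)$. We denote the corresponding conditional expectation by $\E_\eps$. Under $\E_\eps$, the signs $\eps_i$ are independent with means $\kappa_i=\kappa(y_i)$ and variances $w_i=w(y_i)$, where
$$
\kappa(t)=\tanh(ht/s^2),\qquad w(t)=1-\kappa(t)^2>0 .
$$
The $y_i$ are i.i.d.\ with density $\rho(t)$ proportional to $\exp(-t^2/2s^2)\cosh(ht/s^2)$. Let
$$
\psi(t)=-\frac{(w\rho)'(t)}{\rho(t)}=\frac{w(t)(t+h\kappa(t))}{s^2},\qquad \psi_i=\psi(y_i).
$$
For any bounded function $f$ with a bounded derivative, integration by parts gives
\begin{equation}
\E\, w_if'(y_i)=\E\,\psi_if(y_i).
\label{ibp}
\end{equation}
We also write $\kappa$ and $\psi$ for the vectors $(\kappa_i)$ and $(\psi_i)$. When $h=0$ we have $\kappa=0$, $w=1$ and $\psi=y/s^2$. In this case $\E_\eps Z(t)=Z(0)\cosh^Nt$, so Jensen's inequality gives (\ref{reg}) with $B=1$.

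The following lemma is a form of the principle behind stochastic stability \cite{AC,GG}: a small amount of new randomness can be absorbed into the old one.

\begin{lemma}\label{Lcomp}
Let $\Phi:\Reals^N\to\Reals$ be a non-random smooth function with $|\partial_i^k\Phi|\leq16$ for $k=1,2,3$ and all $i$. For $|\delta|\leq1$, the difference
$$
\Phi(y+\delta\eps)-\Phi(y+\delta\kappa+\delta^2\psi/2)
$$
has mean at most $CN|\delta|^3$ in absolute value and variance at most $CN$, where $C=C(h,s)$.
\end{lemma}

\noindent\textbf{Proof.}
Each of the two arguments has independent coordinates with bounded variances, so the bound on the variance follows from the Efron-Stein inequality. To compare the means, we replace one coordinate at a time. If $f$ is $\Phi$ as a function of the $i$th coordinate, with the others fixed, then by Taylor's formula
$$
\E f(y_i+\delta\eps_i)-\E f(y_i+\delta\kappa_i+\delta^2\psi_i/2)
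=\frac{\delta^2}{2}\E\bigl(w_if''(y_i)-\psi_if'(y_i)\bigr)+O(|\delta|^3).
$$
The first term on the right vanishes by (\ref{ibp}).
\qed

Conditionally on $\tilde H$, the lemma applies to $\log\ZZ$ and to the logarithm of the partition function of two coupled replicas in the same field.

\section{Chaos and the proof of Theorem \ref{Th1}.}

We first show that replica symmetry breaking implies chaos in the uniform field. (For chaos in the external field in mean field models, see \cite{Chen}.) Let $i_1,\ldots,i_n$ be independent uniform indices, let $S=\{i_1,\ldots,i_n\}$, and let $p_h$ be the distribution of $\sigma_S$ under $G_h$. We denote relative entropy by $\mathrm{KL}$. All constants in this section depend only on $h,s$ and $v$, unless (\ref{reg}) is used.

\begin{lemma}\label{Lchaos}
There exist $c_0,\delta_0>0$ and $K_0\geq2$ such that (\ref{RSB}) implies
\begin{equation}
\E\,\mathrm{KL}(p_h\,\|\,p_{h+\delta})\geq c_0n
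\label{chaos}
\end{equation}
whenever $K_0N^{-1/4}\leq|\delta|\leq\delta_0$ and $K_0\leq n\leq N\delta^2$.
\end{lemma}

\noindent\textbf{Proof.}
We will find a half-space which has positive mass under $G_h$, while a slightly larger one has exponentially small mass under $G_{h+\delta}$.

\emph{Step 1.} Let $\Gamma$ be the covariance matrix of $G_h$ and $\|\Gamma\|\leq N$ its Hilbert-Schmidt norm. We have
\begin{equation}
\bigl\la(R-\la R\ra_h)^2\bigr\ra_h=\frac{\|\Gamma\|^2+2\la\sigma\ra_h\cdot\Gamma\la\sigma\ra_h}{N^2}\leq\frac{3\|\Gamma\|}{N},
\label{varR}
\end{equation}
so (\ref{RSB}) gives $\E\|\Gamma\|^2\geq N^2v^2/9$. Take $w_0>0$ with $\Prob(w_1<w_0)\leq v^2/18$. Then
$$
\frac1{N^2}\E\sum_{i,j}w_i\Gamma_{ij}^2\geq\frac{w_0v^2}{18}=:5\Delta .
$$
Let $\bar\psi$ be a bounded truncation of $\psi$ with $\E|\psi_1-\bar\psi_1|\leq\Delta/4$. For $m\in[-1,1]^N$, define
\begin{equation}
D_m(\sigma)=\frac1N\sum_{i\leq N}\bigl(\bar\psi_i\sigma_i-w_i(\sigma_i-m_i)^2\bigr).
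\label{Dm}
\end{equation}
The terms in this sum are bounded in absolute value by a constant $C_1$.

Let $m^{j,\tau}$ be the barycenter of $G_h$ conditioned on $\sigma_j=\tau$. Then
$$
\bigl\la(\sigma_i-m_i^{j,\sigma_j})^2\bigr\ra_h=\Gamma_{ii}-\Gamma_{ij}^2/\Gamma_{jj}\leq\Gamma_{ii}-\Gamma_{ij}^2 .
$$
On the other hand, $\E\psi_i\la\sigma_i\ra_h=\E w_i\Gamma_{ii}$ by (\ref{ibp}). Therefore,
$$
\frac1N\sum_{j\leq N}\E\bigl\la D_{m^{j,\sigma_j}}(\sigma)\bigr\ra_h\geq4\Delta ,
$$
and $D_{m^{j,\sigma_j}}(\sigma)\geq3\Delta$ with probability at least $\Delta/C_1$ over $j$, $\sigma$ and the disorder. Let $m$ be one of the $2N$ vectors $m^{j,\tau}$ for which $G_h(D_m\geq3\Delta)$ is the largest. It is a function of $(\tilde H,y)$, and $\E G_h(D_m\geq3\Delta)\geq\Delta/(2C_1)=:2c_1$. Hence,
\begin{equation}
\Prob\bigl(G_h(D_m\geq3\Delta)\geq c_1\bigr)\geq c_1 .
\label{big}
\end{equation}

\emph{Step 2.} Let $A=\{D_m\geq\Delta\}$. By (\ref{gauge}),
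$$
G_{h+\delta}(A)=\frac{Q\exp\delta(\eps-\kappa)\cdot m}{\ZZ(y+\delta\eps)},\qquad
Q=\sum_{\sigma\in A}e^{\tilde H(\sigma)+(y+\delta\kappa)\cdot\sigma}\,e^{\delta(\eps-\kappa)\cdot(\sigma-m)} .
$$
For $\sigma\in A$,
$$
\log\E_\eps e^{\delta(\eps-\kappa)\cdot(\sigma-m)}
\leq\frac{\delta^2}{2}\sum_iw_i(\sigma_i-m_i)^2+CN|\delta|^3
\leq\frac{\delta^2}{2}\bigl(\bar\psi\cdot\sigma-N\Delta\bigr)+CN|\delta|^3,
$$
and, consequently,
$$
\log\E_\eps Q\leq\log\ZZ(y+\delta\kappa+\delta^2\psi/2)-\frac{N\delta^2\Delta}{2}+\frac{\delta^2}{2}\sum_i|\psi_i-\bar\psi_i|+CN|\delta|^3 .
$$
We apply Markov's inequality to $Q$, and Chebyshev's inequality to $(\eps-\kappa)\cdot m$, to $\sum_i|\psi_i-\bar\psi_i|$ and to the difference in Lemma \ref{Lcomp} with $\Phi=\log\ZZ$. With probability at least $1-c_1/4$, this gives
\begin{equation}
\log G_{h+\delta}(A)\leq-\frac{3N\delta^2\Delta}{8}+CN|\delta|^3+C\sqrt N\leq-\frac{N\delta^2\Delta}{4}\leq-\frac{n\Delta}{4},
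\label{small}
\end{equation}
provided that $\delta_0$ is small and $K_0$ is large.

\emph{Step 3.} Let $\hat D(\sigma)$ be the average of the terms in (\ref{Dm}) with indices $i_1,\ldots,i_n$. It depends on $\sigma$ only through $\sigma_S$. By Hoeffding's inequality, for each $\sigma$ the probability that $|\hat D-D_m|\geq\Delta$ is at most $2e^{-2c_2n}$, where we can take $0<c_2\leq\Delta/4$. So, with probability at least $1-4e^{-c_2n}$, the set of such $\sigma$ has mass at most $e^{-c_2n}$ under both $G_h$ and $G_{h+\delta}$. If $K_0$ is large then, by (\ref{big}) and (\ref{small}), with probability at least $c_1/2$ the event $E=\{\hat D\geq2\Delta\}$ satisfies
$$
p_h(E)\geq c_1/2,\qquad p_{h+\delta}(E)\leq2e^{-c_2n}.
$$
Relative entropy is nonnegative and is at least $p_h(E)\log(1/p_{h+\delta}(E))-\log2$. This proves (\ref{chaos}) for large $K_0$.
\qed

\noindent\textbf{Proof of Theorem \ref{Th1}.}
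For $S$ as above, consider the function
$$
W(z)=\sum_\tau p_h(\tau)\log\Bigl|\frac{Z^\tau(z)}{p_h(\tau)Z(z)}\Bigr| .
$$
We have $W(h)=0$ and $W(h+\delta)=-\mathrm{KL}(p_h\|p_{h+\delta})$ for real $\delta$. The entropy of $p_h$ is at most $n\log2$, so Lemma \ref{Ldel} and Jensen's inequality give
\begin{equation}
\E\max(W(z),0)\leq C_2n\quad\mbox{ for all } z\in\Comp .
\label{Wup}
\end{equation}

For $0<\theta<1$, let $\Omega$ be the disc $|z-h|<r$ without the two real segments on which $|z-h|\geq\theta r$. Let $\omega$ be its harmonic measure seen from $h$. The mass $\omega_\theta$ of the circle under $\omega$ depends only on $\theta$. It goes to zero with $\theta$, since a planar Brownian motion started at $h$ almost surely visits other real points before it leaves the disc. We fix $\theta$ such that
$$
c_0(1-\omega_\theta)-C_2\omega_\theta\geq c_0/2 .
$$
The functions $\log|Z^\tau|$ are subharmonic, so $\log Z^\tau(h)\leq\int\log|Z^\tau|\,d\omega$. The Green function of $\Omega$ is bounded by that of the disc, so the Poisson-Jensen formula gives
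$$
\log Z(h)\geq\int\log|Z|\,d\omega-\sum_j\log^+\frac{r}{|z_j-h|}.
$$
Subtracting and averaging over $\tau$, we get
$$
\sum_j\log^+\frac{r}{|z_j-h|}\geq-\int W\,d\omega .
$$
Let $K=K_0/\theta$, $r_0=\delta_0$ and $n=\lfloor N\theta^2r^2\rfloor$. Then Lemma \ref{Lchaos} applies at every point of the two segments, and (\ref{Wup}) applies on the circle. Taking expectations, we obtain $J_N(h,r)\geq c_0n/2$, which proves (\ref{main1}).

Next, Jensen's formula, the bound $|Z(z)|\leq Z(\mathrm{Re}\,z)$ and the convexity of $F_N$ give
$$
J_N(h,r)\leq\frac N2\bigl(F_N(h+r)+F_N(h-r)-2F_N(h)\bigr).
$$
For $0<a<1$, we also have
$$
\frac{J_N(h,r)-J_N(h,ar)}{\log(1/a)}\leq n_N(h,r)\leq J_N(h,er).
$$
If (\ref{reg}) holds, we take $a$ with $Ba^2\leq c$ and obtain (\ref{main2}).
\qed

\section{The exact density.}

We will need to pass from pairs with a large overlap to a single ball. The proof is a variant of the pinning argument of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}.

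\begin{lemma}\label{Lball}
Let $G$ be a probability measure on $\Sigma_N$ with $G^{\otimes2}(R\geq u)\geq e^{-k}$, where $|u|\leq1$ and $k>0$. For any $0<a<1$ there exists $m\in[-1,1]^N$ such that
$$
G\bigl(|\sigma-m|^2\leq N(1-u+3a)\bigr)\geq\frac a5\,e^{-k}\,4^{-k/a^2}.
$$
\end{lemma}

\noindent\textbf{Proof.}
Let $(\sigma,\sigma')$ have the distribution $G^{\otimes2}$ conditioned on $R\geq u$. Its density is at most $e^k$, so the mutual information satisfies $I(\sigma;\sigma')\leq k$. By the chain rule, for any indices $i_1,\ldots,i_n$,
$$
\sum_{j\leq n}I\bigl(\sigma_{i_j};\sigma'_{i_j}\,\big|\,(\sigma_{i_l},\sigma'_{i_l})_{l<j}\bigr)\leq k .
$$
Take $n=\lceil k/a^2\rceil$ and average over the indices. We find a set $S$ with $|S|\leq k/a^2$ such that $X=(\sigma_S,\sigma'_S)$ satisfies $N^{-1}\sum_iI(\sigma_i;\sigma_i'|X)\leq a^2$.

Let $m_X=\E(\sigma|X)$ and $m_X'=\E(\sigma'|X)$. By Pinsker's inequality, $\E\, m_X\cdot m'_X\geq N(u-2a)$. By symmetry and the Cauchy-Schwarz inequality, the same bound holds for $\E|m_X|^2$, so that $\E|\sigma-m_X|^2\leq N(1-u+2a)$. By Markov's inequality, $|\sigma-m_X|^2\leq N(1-u+3a)$ with probability at least $a/5$. It remains to note that $X$ takes at most $4^{|S|}$ values and that the density of $\sigma$ with respect to $G$ is at most $e^k$.
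\qed

We will also use the following compactness theorem (Theorem 4.1.9 in \cite{Hor}). Consider a sequence of subharmonic functions on a connected open set, locally uniformly bounded from above. Unless it tends to $-\infty$ locally uniformly, it has a subsequence that converges in $L^1_{\mathrm{loc}}$ to a subharmonic function, and the pointwise upper limit of this subsequence is bounded by that function.
\medskip

\noindent\textbf{Proof of Theorem \ref{Th2}.}
Let us write $q=\qea\in[0,1]$, $\chi=1-q$, $\bar\chi=1-\bar q$ and $L=Nr^2$. If (\ref{main3}) fails, then it fails along a sequence of pairs $(r,N)$ in which $r\to0$ and $N$ is as large as we wish given $r$. It is therefore enough to prove convergence in probability along a sequence such that
\begin{equation}
r\to0,\qquad\sqrt N=o(L),\qquad\log\la\exp LR\ra_0=NP(r^2)+o(L)=qL+o(L).
\label{seq}
\end{equation}
Here and below, all error terms are understood in probability. We apply the compactness theorem along subsequences on which the relevant errors vanish almost surely. Let
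$$
U_N(\zeta)=\frac1L\log\Bigl|\frac{Z(r\zeta)}{Z(0)}\Bigr|,\qquad
U(\xi+i\eta)=\frac{\bar\chi\xi^2-\chi\eta^2}{2}.
$$
We will show that $U_N\to U$ in $L^1_{\mathrm{loc}}(\Comp)$. This implies (\ref{main3}), because the Laplacian of $U_N$ is the positive measure $2\pi L^{-1}\sum_j\delta_{z_j/r}$ and the Laplacian of $U$ is $q-\bar q$.

Fix $\xi\in\Reals$. We use the notation of Section 2 at the point $h=r\xi$, and we set $T(\sigma)=y\cdot\sigma/(Ns^2)$. With probability tending to one, $\max_\sigma|T(\sigma)|$ is bounded by a constant.

\emph{Step 1: negligible sets.} We call a set negligible if, for every fixed $K$, its Gibbs probability is at most $e^{-KL}$ with probability tending to one. When $h=0$ and $\lambda$ is small,
$$
\frac1N\log\la\exp\lambda NT\ra_0\to F(s+\lambda/s)-F(s),
$$
and the derivative of the limit at $\lambda=0$ is $\bar\chi$. Recall also that $P'(0+)=q$. By the exponential Chebyshev inequality, for fixed $a>0$ the sets
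\begin{equation}
\{|T-\bar\chi|>a\}\quad\mbox{and}\quad\{R>q+a\}
\label{negl}
\end{equation}
have Gibbs probability at most $e^{-c(a)N}$ with probability tending to one. Passing from $0$ to $h=r\xi$ changes $T$ by $O(r)$ and the Gibbs measure by a factor $e^{O(rN)}$. So these sets are negligible at $h$, and they remain so if $a\to0$ slowly enough.

\emph{Step 2: the real axis.} We apply Lemma \ref{Lcomp} at the point $0$ with $\delta=r\xi$, first to one replica and then to two replicas coupled by $\exp LR$. The errors are $o(L)$ and $\delta^2\psi\cdot\sigma=L\xi^2T(\sigma)$, with $T$ taken at the point $0$. By Step 1 and (\ref{seq}),
\begin{eqnarray*}
\log\frac{Z(h)}{Z(0)}&=&\log\bigl\la e^{L\xi^2T/2}\bigr\ra_0+o(L)=\frac{L\bar\chi\xi^2}{2}+o(L),\\
\log\frac{Z(h)^2\la e^{LR}\ra_h}{Z(0)^2}&=&\log\bigl\la e^{LR+L\xi^2(T(\sigma)+T(\sigma'))/2}\bigr\ra_0+o(L)=Lq+L\bar\chi\xi^2+o(L).
\end{eqnarray*}
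Therefore,
\begin{equation}
U_N(\xi)=U(\xi)+o(1),\qquad\log\la e^{LR}\ra_h=Lq+o(L).
\label{real}
\end{equation}
Since $U_N(\zeta)\leq U_N(\mathrm{Re}\,\zeta)$ and $U_N$ is convex on $\Reals$, on each compact set $U_N$ is bounded from above by a constant with probability tending to one.

\emph{Step 3: a state with self-overlap $q$.} By (\ref{real}) and Step 1, $G_h^{\otimes2}(R\geq q-a)\geq e^{-o(L)}$ for every fixed $a>0$. We use Lemma \ref{Lball} with $a\to0$ slowly. It gives a vector $m$, which is a function of $(\tilde H,y)$, such that
\begin{equation}
G_h\bigl(\varphi\leq o(1)\bigr)\geq e^{-o(L)},\quad\mbox{where}\quad\varphi(\sigma)=\frac{|\sigma-m|^2}{N}-\chi .
\label{ball}
\end{equation}
On the other hand, any probability measure on the set $\{\varphi\leq-2a\}$ has total variance at most $N(\chi-2a)$, so its mean overlap is at least $q+2a$. This implies that
$$
a\,G_h(\varphi\leq-2a)^2\leq G_h^{\otimes2}(R>q+a),
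$$
and the set $\{\varphi\leq-2a\}$ is negligible. Together with (\ref{ball}), this shows that
\begin{equation}
\la e^{-\lambda L\varphi}\ra_h=e^{o(L)}\quad\mbox{uniformly in } 0\leq\lambda\leq1 .
\label{flat}
\end{equation}

\emph{Step 4: a second moment bound.} Let $b\geq0$ be a function on $\Sigma_N$ which may depend on $(\tilde H,y)$. For $\zeta=t+i\eta$, let
$$
Y_b(\zeta)=\bigl\la b(\sigma)e^{r\zeta\eps\cdot\sigma}\bigr\ra_h,\qquad
A(\zeta)=\mathrm{Re}\Bigl(\bar\chi\xi\zeta+\frac{\chi\zeta^2}{2}\Bigr).
$$
In particular, $Y_1(\zeta)=Z(h+r\zeta)/Z(h)$. We claim that, for any fixed $K$,
\begin{equation}
\E_\eps\bigl|Y_b(\zeta)e^{-r\zeta(\eps-\kappa)\cdot m}\bigr|^2\leq e^{2LA(\zeta)+o(L)}\Bigl(\bigl\la b\,e^{Lt^2\varphi}\bigr\ra_h^2+e^{-KL}\max b^2\Bigr),
\label{second}
\end{equation}
uniformly in $b$ and in $\zeta$ from a compact set. The left hand side is equal to
$$
\Bigl\la b(\sigma)b(\sigma')\,e^{r\zeta\kappa\cdot\sigma+r\bar\zeta\kappa\cdot\sigma'}\prod_{j\leq N}\E_\eps e^{r(\eps_j-\kappa_j)d_j}\Bigr\ra_h ,
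$$
where $d_j=t(\sigma_j+\sigma_j'-2m_j)+i\eta(\sigma_j-\sigma'_j)$. The $j$th factor is $\exp(r^2w_jd_j^2/2+O(r^3))$. Since $\kappa_j=\tanh(r\xi y_j/s^2)$, we have $\sum_j(1-w_j)=o(N)$ and $r\kappa\cdot\sigma=L\xi T(\sigma)+o(L)$ uniformly in $\sigma$. By the parallelogram identity,
$$
\frac1{2N}\sum_j\mathrm{Re}\,d_j^2=t^2\bigl(2\chi+\varphi(\sigma)+\varphi(\sigma')\bigr)-|\zeta|^2(1-R).
$$
Outside of the sets (\ref{negl}), $T=\bar\chi+o(1)$ and $1-R\geq\chi-o(1)$. There the integrand is bounded in modulus by
$$
b(\sigma)b(\sigma')\exp L\bigl(2A(\zeta)+t^2\varphi(\sigma)+t^2\varphi(\sigma')+o(1)\bigr).
$$
On the negligible sets it is bounded by $e^{O(L)}\max b^2$. This proves (\ref{second}).

Note that $r(\eps-\kappa)\cdot m=o(L)$. Taking $b=1$ and $t=0$ in (\ref{second}) and using (\ref{real}), we get
\begin{equation}
U_N(\xi+i\eta)\leq U(\xi+i\eta)+o(1).
\label{upper}
\end{equation}

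\emph{Step 5: the contribution of one state.} Fix $0<\theta<1$ and let $b_*=e^{-\theta L\varphi}$. The function
$$
V_N=\frac1L\log|Y_{b_*}|-A
$$
is subharmonic, and $V_N(0)=o(1)$ by (\ref{flat}). Consider the strip $\Pi=\{|t|<\sqrt\theta\}$. By (\ref{flat}) and (\ref{second}), the entire function
$$
Y_{b_*}(\zeta)\exp\bigl(-r\zeta(\eps-\kappa)\cdot m-L(\bar\chi\xi\zeta+\chi\zeta^2/2)\bigr)
$$
has second moment at most $e^{o(L)}$ under $\E_\eps$, uniformly on compact subsets of $\Pi$. We integrate this bound in $\zeta$ and use Markov's inequality and the mean value inequality. It follows that $V_N\leq o(1)$ uniformly on compact subsets of $\Pi$. Any limit given by the compactness theorem is then nonpositive and vanishes at zero, so it vanishes identically by the maximum principle. Thus,
\begin{equation}
V_N\to0\quad\mbox{in } L^1_{\mathrm{loc}}(\Pi).
\label{Vzero}
\end{equation}

\emph{Step 6: the other states do not cancel it.} Let $p=2\theta r^2\leq1$, and let $S$ contain each index independently with probability $p$. Since $e^{x\sigma_j}=(1+\sigma_j\tanh x)\cosh x$, we can write $b_*=\E_Sb_S$, where
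$$
b_S(\sigma)=\gamma\prod_{j\in S}\Bigl(1+\sigma_j\frac{\tanh pm_j}{p}\Bigr),\qquad
\gamma=e^{-\theta Lq-p|m|^2/2}\prod_{j\leq N}\cosh pm_j\leq1 .
$$
The function $b_S$ depends only on $\sigma_S$, and $0\leq b_S\leq2^{|S|}$. By H\"older's inequality,
\begin{equation}
|Y_{b_*}|\leq\E_S|Y_{b_S}|\leq\bigl(\E_S|Y_{b_S}|^{1/2}\bigr)^{2/3}\bigl(\E_S|Y_{b_S}|^2\bigr)^{1/3}.
\label{holder}
\end{equation}
Fix $\zeta\in\Pi$. Below, $C$ denotes constants that depend only on $s$, and we use that $\E_SC^{|S|}\leq e^{2C\theta L}$. Since $|\varphi|\leq4$ and $t^2<\theta$, (\ref{second}) and Markov's inequality give
$$
\E_S|Y_{b_S}(\zeta)|^2\leq e^{2LA(\zeta)+C\theta L+o(L)}.
$$
Moreover, with $z=h+r\zeta$,
$$
|Y_{b_S}(\zeta)|\leq4^{|S|}\,|Y_1(\zeta)|\max_\tau\Bigl|\frac{Z^\tau(z)}{Z(z)}\Bigr| .
$$
So Lemma \ref{Ldel} and Markov's inequality give
$$
\E_S|Y_{b_S}(\zeta)|^{1/2}\leq e^{C\theta L+o(L)}|Y_1(\zeta)|^{1/2}.
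$$
Substituting both bounds into (\ref{holder}), we get
$$
\frac1L\log|Y_1(\zeta)|\geq A(\zeta)+3V_N(\zeta)-C\theta-o(1).
$$
Finally, $U(\xi+\zeta)-U(\xi)-A(\zeta)=(\bar\chi-\chi)t^2/2\leq\theta$, and (\ref{real}) implies that
\begin{equation}
U_N(\xi+\zeta)\geq U(\xi+\zeta)+3V_N(\zeta)-C\theta-o(1).
\label{lower}
\end{equation}

Any compact set is covered by finitely many strips $\xi+\Pi$, and $\theta$ is arbitrary. By Fubini's theorem, (\ref{upper}), (\ref{Vzero}) and (\ref{lower}) show that $U_N\to U$ in measure on compact sets. By the compactness theorem, the convergence also holds in $L^1_{\mathrm{loc}}(\Comp)$.
\qed

\section{The diluted model.}

\noindent\textbf{Proof of Theorem \ref{Th3}.}
Let $F^{\mathrm{SK}}(h,s)$ be the limiting free energy of the Sherrington-Kirkpatrick Hamiltonian $\beta N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$ in the same field. It is convex in $(h,s)$ and differentiable in $s$ (see \cite{Pdiff}), so $\partial_sF^{\mathrm{SK}}$ is continuous. For independent standard Gaussian $g$ and $g'$, let $X_q=h+sg+\beta\sqrt q\,g'$ and
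$$
\Psi(q)=\E\tanh^2X_q,\qquad
F^{\mathrm{RS}}(h,s)=\min_{0\leq q\leq1}\Bigl(\frac{\beta^2}{4}(1-q)^2+\E\log2\cosh X_q\Bigr).
$$
For $s>0$, the function $\Psi$ has a unique fixed point $q_0$ by the Latala-Guerra lemma (Proposition 1.3.8 in \cite{Tal}). This point is the minimizer, it is continuous in $(h,s)$, and $\partial_sF^{\mathrm{RS}}=s(1-q_0)$. Let $O$ be the open set on which $s>0$ and $\partial_sF^{\mathrm{SK}}\neq s(1-q_0)$.

For $\beta>1$ we have $F^{\mathrm{SK}}(0,0)<F^{\mathrm{RS}}(0,0)$, by Toninelli's theorem \cite{Ton}. On the other hand, Jensen's inequality and Guerra's replica symmetric bound give
$$
\E\log2\cosh(sg)\leq F^{\mathrm{SK}}(0,s)\leq F^{\mathrm{RS}}(0,s)\leq\E\log2\cosh\bigl(\sqrt{s^2+\beta^2}\,g\bigr),
$$
so the difference of the two free energies goes to zero as $s\to\infty$. Hence $O$ meets the line $h=0$.

Fix $(h,s)\in O$. The free energies of (\ref{VB}) and of the Sherrington-Kirkpatrick model differ by $O(1/d)$ as $N\to\infty$. This follows from the interpolation of Guerra and Toninelli \cite{GT}, since, for any Gibbs measure and an independent new edge,
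$$
\frac d2\,\E\log\bigl\la\exp(\beta J\sigma_i\sigma_j/\sqrt d)\bigr\ra=\frac{\beta^2}{4}\bigl(1-\E\la R^2\ra\bigr)+O(1/d).
$$
Let $Q=\la R\ra_h$. Since $\partial_sF_N=s(1-\E Q)$, convexity implies that there is $a>0$ such that
\begin{equation}
\liminf_{N\to\infty}|\E Q-q_0|\geq a\quad\mbox{for all large } d.
\label{away}
\end{equation}

Suppose that, for some $d$, the left hand side of (\ref{RSB}) goes to zero along a subsequence. Let $\la\cdot\ra'$ be the Gibbs average after the edges at the site $1$ are removed. The number of these edges is tight, so $\la(R-Q)^2\ra'\to0$ in probability. Consequently, $\la R\ra'-Q\to0$ and, by the identity in (\ref{varR}), the covariance matrix $\Gamma'$ of $\la\cdot\ra'$ satisfies $\|\Gamma'\|/N\to0$. For any function $|f|\leq1$ we have $\sum_j\mathrm{Cov}'(f,\sigma_j)^2\leq\|\Gamma'\|$. By induction, any fixed number of uniformly chosen spins are asymptotically independent under $\la\cdot\ra'$. Therefore,
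$$
\la\sigma_1\ra_h=\tanh\Bigl(h+sg_1+\sum_k\tanh^{-1}\bigl(\tanh(\beta J_k/\sqrt d)\,\la\sigma_{j_k}\ra'\bigr)\Bigr)+o(1),
$$
where the sum is over the removed edges $\{1,j_k\}$.

Conditionally on the remaining edges and the fields, this sum is compound Poisson. Its jumps are symmetric and bounded by $\beta/\sqrt d$, and its variance is $\beta^2\la R\ra'+O(1/d)+o(1)$. Let $f(q)=q-\Psi(q)$. By the symmetry between the sites and the central limit theorem,
$$
\E f(Q)^2=\E f(Q)\bigl(\la\sigma_1\ra_h^2-\Psi(Q)\bigr)\leq a_d+o(1),
$$
where $a_d\to0$ as $d\to\infty$. Here we used that $Q$ can be replaced by $N^{-1}\sum_{j\geq2}(\la\sigma_j\ra')^2$, which is independent of $g_1$ and of the removed edges. Since $q_0$ is the only zero of $f$, this contradicts (\ref{away}) if $d$ is large. So (\ref{RSB}) holds for some $v>0$ and all large $N$. The last statement follows from Theorem \ref{Th1}, because (\ref{reg}) holds at $h=0$.
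\qed

\end{document}
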